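# A lower bound for nearest neighbour entropy tests of multinormality and independence with tabulated critical values

Claude

*Autonomous unpublished manuscript*

This paper studies the $k$th nearest neighbour entropy test for multinormality of Goria, Leonenko, Mergel and Novi Inverardi, applied as proposed to unstandardized data, in dimension $m\ge2$ and with $k=o(N)$. Suppose that its critical value is non-random and keeps the level for every covariance matrix. Then its power tends to zero against all bounded densities with finite second moments in a Kullback–Leibler neighbourhood of the normal family, whose radius is found exactly. The entropy test of independence fails in a similar way. So do tests based on weighted estimators, if the weights have bounded absolute sum and the neighbour orders differ by at most a fixed factor $R$. For the normality test, the smallest radius attainable with such weights is $R^{-\theta_m+o(1)}$ as $R\to\infty$. Here $\theta_m$ is a zero of an explicit Mellin transform, and $\theta_m\sim2/m$ as $m\to\infty$.

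*Keywords:* Entropy; Nearest neighbour estimator; Multivariate normality; Testing independence; Inconsistency; Mellin transform

## 1. Introduction

Let $X_1,\dots,X_N$ be independent observations of a random vector in $\mathbb R^m$ with density $f$ and covariance matrix $\Sigma$. We are concerned with tests based on estimates of

$$H=H(f)=-\int f\ln f\,dx,\qquad D(f)=\tfrac12\ln\det(2\pi e\Sigma)-H(f).\tag{1}$$

The number $D(f)$ is the Kullback–Leibler divergence of $f$ from the normal family.

Goria *et al.* [1] extended the entropy estimator of Kozachenko and Leonenko [2] to the $k$th nearest neighbour and used it to carry the normality test of Vasicek [3] to any dimension. Their estimate of $D(f)$ converges to zero under each normal law and to a positive number under the alternatives. From this they concluded that the test is consistent. They treated a test of independence in the same way.

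The consistency of the estimator has since been studied by Biau and Devroye [4], Devroye and Györfi [5], Cadirci *et al.* [6] and, for growing $k$, Mnatsakanov *et al.* [7]. Delattre and Fournier [8] obtained a bias expansion and a central limit theorem. Berrett, Samworth and Yuan [9] showed that suitable signed combinations of the estimators are efficient in every dimension for sufficiently regular densities. Berrett and Samworth [10] developed a permutation test of independence. Cadirci and Singull [11] recently considered the normality statistic of [1], with both bootstrap and tabulated critical values.

For $m\ge2$ the null distribution of this statistic depends on $\Sigma$, and the above limit theorems are not uniform over all $\Sigma$. It is known that nearest neighbour estimators are inaccurate for nearly singular distributions; see Gao, Ver Steeg and Galstyan [12] and Lombardi and Pant [13]. The large error that occurs there is an overestimate of the entropy, which makes the normality test conservative. The level depends on the opposite error.

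We determine the largest underestimation of the entropy over all normal laws and show that it does not vanish as $N\to\infty$. Consequently, for $k=o(N)$, no non-random critical value makes the test both valid and consistent. The efficient weights of [9] do not remove this obstruction, and we find the sharp exponent with which it can be reduced by spreading weights over many neighbour orders. To our knowledge these results are new. They do not apply to data-dependent critical values, and for the normality test the obstruction disappears if the data are first standardized by the sample covariance matrix.

## 2. Underestimation of the entropy of a normal vector

Throughout, $m\ge2$ unless otherwise stated. Let $v(x,r)$ be the Euclidean ball with centre $x$ and radius $r$, and let $c_1$ be the volume of the unit ball. Denote by $\rho_{i,k}$ the distance from $X_i$ to its $k$th nearest neighbour in the sample. The estimator of [1] is

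$$H_{k,N}=\frac mN\sum_{i=1}^N\ln\rho_{i,k}+\ln(N-1)-\psi(k)+\ln c_1,\tag{2}$$

where $\psi$ is the digamma function.

Let $w=(w_j)_{j\ge1}$ be a finitely supported real sequence with sum one, and let $k(w)$ be the least $j$ with $w_j\neq0$. Put $H_{w,N}=\sum_jw_jH_{j,N}$. For $R,L\ge1$ define

$$\mathcal W(R,L)=\Big\{w:\ w_j=0\text{ for }j>Rk(w),\ \ \sum_j|w_j|\le L\Big\}.$$

The estimators (2) correspond to $\mathcal W(1,1)$. The weights of [9, Theorem 1] belong to $\mathcal W(2m,L)$ for some fixed $L$.

Let $\bar{\mathcal A}$ be the set of diagonal matrices $a$ with entries $1=a_1\ge\dots\ge a_m\ge0$, and let $\mathcal A$ be its subset where $a_m=0$. The $a_i$ play the role of inverse standard deviations. For $a\in\bar{\mathcal A}$ put

$$V_a(x,r)=\frac1{c_1}\int_{|y|<r}e^{-|x+ay|^2/2}\,dy,\qquad \tau_a=c_1(2\pi)^{-m/2}\det a .$$

As a function of $r$, $V_a$ increases strictly from $0$ to $1/\tau_a\le\infty$. Let $r_a(x,s)$ be the solution of $V_a(x,r)=s$, and define

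$$\ell_a(x,s)=m\ln r_a(x,s)-\tfrac12|x|^2-\ln s,\qquad \beta_a(s)=E\,\ell_a(Z,s),\tag{3}$$

where $Z$ is a standard normal vector. With $G_j$ denoting a gamma variable of shape $j$ and scale one, let

$$b_{w,a}(t)=\sum_jw_jE\beta_a(tG_j),\qquad \Delta(w)=-\inf_{a\in\mathcal A,\ t>0}b_{w,a}(t).\tag{4}$$

We write $\delta_k$ for $\Delta(w)$ when $w$ is concentrated at $k$. Finally, let

$$M_a(z)=\int_0^\infty\beta_a(s)s^{-z-1}\,ds,\qquad a\in\mathcal A,\quad 0<\operatorname{Re}z<2/m.\tag{5}$$

We can now state the results on the estimators.

**THEOREM 1** *Fix $R,L\ge1$. Let $w\in\mathcal W(R,L)$ depend on $N$ in such a way that $k(w)=o(N)$. Then, as $N\to\infty$,*

$$\sup\operatorname{Var}H_{w,N}=O(1/N),\qquad \sup\,(H-EH_{w,N})=\Delta(w)+o(1),$$

*where the suprema are over all nonsingular normal laws on $\mathbb R^m$.*

**THEOREM 2** *There is a least number $\theta_m\in(0,2/m)$ such that $M_a(\theta_m)=0$ for some $a\in\mathcal A$. For every $L\ge1$ and $\varepsilon>0$ there are constants $c,C>0$, depending only on $m,L,\varepsilon$, such that*

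$$cR^{-\theta_m-\varepsilon}\le\inf_{w\in\mathcal W(R,L)}\Delta(w)\le CR^{-\theta_m+\varepsilon}\qquad\text{for all }R\ge1.\tag{6}$$

*The upper bound holds with nonnegative weights supported on $1\le j\le R$.*

**THEOREM 3** *For each $m\ge2$, we have $0<\delta_1\le\delta_2\le\cdots$ and $\delta_\infty:=\lim_k\delta_k<\infty$. Moreover,*

$$\liminf_{m\to\infty}m\delta_1\ge1,\qquad \lim_{m\to\infty}m\theta_m=2 .$$

The proofs are given in section 5. The reason why no weights in $\mathcal W(R,L)$ give $\Delta(w)=0$ is the identity

$$\int_0^\infty b_{w,a}(t)\,t^{-z-1}dt=M_a(z)\sum_jw_j\frac{\Gamma(j+z)}{\Gamma(j)} .$$

At a real zero of $M_a$ the right-hand side vanishes for every $w$. Hence the overestimation for very thin normal laws, which correspond to large $t$, must be balanced by underestimation at other values of $t$. The weights of [9] cancel leading terms of the bias, but they cannot change this balance.

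## 3. Test for multinormality

### 3.1 *Critical values and power*

Let $\Sigma_N$ be the sample covariance matrix. The test of [1, section 3.1], and its weighted version, reject normality for large values of

$$T_{w,N}=\tfrac12\ln\det(2\pi e\Sigma_N)-H_{w,N}.$$

For $\alpha\in(0,1)$, let $t_N(\alpha)$ be the least $t$ such that $P(T_{w,N}>t)\le\alpha$ under every nonsingular normal law. Let $\mathcal K$ be the class of bounded densities with finite second moments.

**COROLLARY 1** *Under the assumptions of Theorem 1, $t_N(\alpha)=\Delta(w)+o(1)$ and $\liminf_N\Delta(w)>0$. For $f\in\mathcal K$,*

$$P_f\{T_{w,N}>t_N(\alpha)\}\longrightarrow\begin{cases}0,& D(f)<\liminf_N\Delta(w),\\ 1,& D(f)>\limsup_N\Delta(w).\end{cases}$$

*Proof* Under normality, $\ln\det\Sigma_N-\ln\det\Sigma$ is $O_P(N^{-1/2})$ and its law does not depend on the parameters. By Theorem 1,

$$T_{w,N}=H-EH_{w,N}+O_P(N^{-1/2})\tag{7}$$

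uniformly over the null hypothesis. Since $t_N(\alpha)$ is the supremum of the $(1-\alpha)$-quantiles, it equals $\Delta(w)+o(1)$. Positivity follows from (6). Under $f\in\mathcal K$, Lemma 3 below gives $T_{w,N}\to D(f)$ in probability. ∎

The threshold is therefore $\delta_k$ for fixed $k$. It is $\delta_\infty$, the largest of these values, for the choice $k=[\sqrt N+0.5]$ used in [1]. For Student laws $D(f)\to0$ as the number of degrees of freedom grows. Hence the power tends to zero against every fixed Student law with sufficiently many degrees of freedom.

*Remark 1* Critical values computed under one fixed normal law tend to zero. Since Corollary 1 holds for every $\alpha<1$, the size of the resulting test tends to one.

*Remark 2* This loss of level can also occur at a fixed $\Sigma$. For $m\ge3$ and $k=O(N^{1-\varepsilon})$, Lemma 3 of [9] shows that the leading term of $H-EH_{k,N}$ is of order $(k/N)^{2/m}$ and is a positive multiple of $(\det\Sigma)^{1/m}\operatorname{tr}\Sigma^{-1}$. This expression is minimal only at multiples of the identity matrix. Suppose that $k$ is fixed and $m\ge5$, or that $k=[\sqrt N+0.5]$ and $m\ge3$. By (7), the test calibrated at the standard normal law then rejects every non-spherical normal law with probability tending to one.

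### 3.2 *Two ways to restore consistency*

One way is to use the nonnegative weights of Theorem 2 and let $R=R_N\to\infty$ sufficiently slowly. A diagonal argument applied to Corollary 1 gives $t_N(\alpha)\to0$, and by Lemma 3 the test is consistent against every non-normal $f\in\mathcal K$.

A simpler way is to replace $X_i$ by $\Sigma_N^{-1/2}X_i$. The statistic then becomes affine invariant and has a single null distribution. All distances differ from those between the vectors $\Sigma^{-1/2}X_i$ by factors that are uniformly $1+o_P(1)$. Under the assumptions of Theorem 1, Lemma 3 therefore shows that the statistic still converges to $D(f)$. In dimension one $T_{w,N}$ is already affine invariant, so the difficulty cannot appear in the univariate simulations of [1].

## 4. Test of independence

Let $m=2$, and let $H^{(1)}_{w,N},H^{(2)}_{w,N}$ be the one-dimensional estimators computed from the two coordinates. The test of [1, section 4] is based on the estimate

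$$I_{w,N}=H^{(1)}_{w,N}+H^{(2)}_{w,N}-H_{w,N}$$

of the mutual information $I(f)$.

**COROLLARY 2** *Let $w$ be as in Theorem 1. Let $t_N$ be non-random numbers such that $P(I_{w,N}>t_N)\le\alpha<1$ under every nonsingular normal law with independent coordinates. Then $P_f(I_{w,N}>t_N)\to0$ for every $f\in\mathcal K$ with bounded marginal densities and $I(f)<\liminf_N\Delta(w)$.*

*Proof* Under these normal laws, the errors of the marginal estimators have parameter-free distributions and tend to zero by Lemma 3. Hence $I_{w,N}=H-EH_{w,N}+o_P(1)$ uniformly. By rotation invariance, the supremum in Theorem 1 is unchanged if $\Sigma$ is required to be diagonal. Thus $t_N\ge\Delta(w)-o(1)$. Under $f$, Lemma 3 gives $I_{w,N}\to I(f)$ in probability. ∎

For example, with any $k=o(N)$ the power tends to zero against a bivariate normal law whose correlation $\varrho$ satisfies $0<\varrho^2<1-e^{-2\delta_1}$.

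## 5. Proofs

We begin with a known inequality and three auxiliary results. The constants $c,C>0$ may change from line to line and do not depend on $N$ or on the neighbour orders.

**LEMMA 1** [14, 15] *If the probability measure $\mu$ has a log-concave density, then for all $x$, $r>0$ and $u\ge1$,*

$$1-\mu(v(x,ur))\le\{1-\mu(v(x,r))\}^{(u+1)/2}.$$

For a sample from any law $\mu$ with a density, put

$$p_{i,j}=\mu(v(X_i,\rho_{i,j})),\qquad \Lambda_{i,j}=-\ln(1-p_{i,j}).$$

Given $X_i$, the $\Lambda_{i,j}$ are the order statistics of $N-1$ independent standard exponential variables. In particular, $p_{i,j}$ is independent of $X_i$ and has the Beta$(j,N-j)$ law, so that $E\ln p_{i,j}=\psi(j)-\psi(N)$. We may write $\Lambda_{1,j}=\sum_{l\le j}\xi_l/(N-l)$ and $G_j=\sum_{l\le j}\xi_l$, with independent standard exponential $\xi_l$. For $j\le N/4$ this gives

$$G_j\le N\Lambda_{1,j}\le2G_j,\qquad \Lambda_{1,j+1}/\Lambda_{1,j}\le1+2\xi_{j+1}/G_j,$$

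and therefore

$$E\ln^2(N\Lambda_{1,j}/j)\le C,\qquad E\ln^2(\Lambda_{1,j+1}/\Lambda_{1,j})\le C/j^2.\tag{8}$$

The next two lemmas hold for all $m\ge1$. They adapt arguments of [4, 5] to growing neighbour orders.

**LEMMA 2** *Let $g$ be measurable, with $|g(x,\lambda)-g(x,\lambda')|\le2|\ln(\lambda/\lambda')|$. For $j\le N/4$,*

$$\operatorname{Var}\Big(\frac1N\sum_ig(X_i,\Lambda_{i,j})\Big)\le\frac CN\{1+\operatorname{Var}g(X_1,j/N)\},$$

*where $C$ depends only on $m$.*

*Proof* We may assume that $Eg(X_1,j/N)=0$. Let $S=\sum_ig(X_i,\Lambda_{i,j})$, and let $S'$ be the same sum for the sample without $X_N$. The Efron–Stein inequality gives $\operatorname{Var}S\le NE(S-S')^2$. Let $F_i$ be the event that $X_N$ is among the $j$ nearest neighbours of $X_i$. Then

$$|S-S'|\le|g(X_N,\Lambda_{N,j})|+2\sum_{i<N}1_{F_i}\ln(\Lambda_{i,j+1}/\Lambda_{i,j}).$$

By (8), the first term has second moment at most $C+2\operatorname{Var}g(X_1,j/N)$. By Stone's lemma [4, Lemma 20.6], at most $Cj$ of the events $F_i$ occur. Each has probability $j/(N-1)$ and is independent of $(\Lambda_{i,j},\Lambda_{i,j+1})$. By the Cauchy–Schwarz inequality and (8), the sum has second moment at most $Cj\cdot j\cdot j^{-2}=C$. ∎

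**LEMMA 3** *If $f\in\mathcal K$ and $k_N=o(N)$, then $\max_{j\le k_N}E|H_{j,N}-H(f)|\to0$.*

*Proof* Take any sequence $j=o(N)$ and put $\bar f_i=p_{i,j}/(c_1\rho_{i,j}^m)$. Then

$$H_{j,N}=-\frac1N\sum_i\ln\bar f_i+\frac1N\sum_i\{\ln((N-1)p_{i,j})-\psi(j)\}.$$

The second average has mean $\ln(N-1)-\psi(N)\to0$. Its variance is $O(1/N)$ by Lemma 2 with $g=\ln(1-e^{-\lambda})$. Since $\rho_{1,j}\to0$ in probability, Lebesgue's differentiation theorem gives $\bar f_1\to f(X_1)$ in probability. By the law of large numbers, it remains to show that $\ln\bar f_1$ is uniformly integrable.

We have $\bar f_1\le\sup f$, and $\ln(Np_{1,j}/j)$ is bounded in $L^2$. It therefore suffices to prove

$$P(N\rho_{1,j}^m/j>t)\le Ct^{-2/(m+2)},\qquad t\ge1.\tag{9}$$

Put $r=(tj/N)^{1/m}$, $h=t^{1/(m+2)}$ and $q=P(|X_1|>h)\le Ch^{-2}$.

If $r\le2h$, divide $v(0,h)$ into at most $C(h/r)^m$ cells of diameter at most $r$. Each cell contains at most $j$ points with $\rho_{i,j}>r$. By exchangeability, $P(\rho_{1,j}>r)\le q+Ch^m/t$.

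If $r>2h$, then $\rho_{1,j}>r$ requires that $X_1$, or at least $N/2$ other points, lie outside $v(0,h)$. By Markov's inequality this has probability at most $3q$. Both cases give (9). ∎

To study $\beta_a$, let $U$ be uniform on the unit ball and write

$$V_a(x,r)=r^me^{-|x|^2/2}A_a(x,r),\qquad A_a(x,r)=E\big[\cosh(r\,x\cdot aU)\,e^{-r^2|aU|^2/2}\big].\tag{10}$$

With $r=r_a(x,s)$ and $r_0=(se^{|x|^2/2})^{1/m}$, definition (3) becomes

$$\ell_a(x,s)=m\ln(r/r_0)=-\ln A_a(x,r).\tag{11}$$

Put $\lambda_a(s)=-\tau_a^{-1}\ln(1-\tau_as)$, with $\lambda_a(s)=s$ if $\tau_a=0$.

**LEMMA 4** *The following hold for $a\in\bar{\mathcal A}$ and $0<s'\le s<1/\tau_a$, with constants independent of $a$.*

*(a) $0\le\ln\dfrac{r_a(x,s)}{r_a(x,s')}\le2\ln\dfrac{\lambda_a(s)}{\lambda_a(s')}$ and $|\beta_a(s)-\beta_a(s')|\le2m\ln\dfrac{\lambda_a(s)}{\lambda_a(s')}$.*

*(b) If $\tau_as\le1/2$, then $0\le\ln\{r_a(x,s)/r_a(0,s)\}\le|x|^2+2$.*

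*(c) On the set where $\tau_as\le1/2$, the function $\beta_a(s)$ is jointly continuous, and*

$$|\ell_a(x,s)|\le(4m^2+|x|^2)\ln(1+r_0^2),\qquad E|\ell_a(Z,s)|\le C_zs^z\quad(0<z<2/m).$$

*(d) $\beta_a(s)\ge(m-1)^{-1}\ln s-C$.*

*Proof* (a) If $\tau_a>0$, then $\tau_aV_a(x,r)$ is the mass of $v(a^{-1}x,r)$ under $\mathcal N(0,a^{-2})$. Lemma 1 gives

$$\lambda_a(V_a(x,ur))\ge\sqrt u\,\lambda_a(V_a(x,r)),\qquad u\ge1.$$

This extends to $\tau_a=0$ by continuity and proves the first assertion. The second follows because $\lambda_a(s)/s$ is nondecreasing.

(b) The function $V_a(\cdot,r)$ is even and, by Prékopa's theorem, log-concave. Together with (10), this gives

$$e^{-|x|^2/2}V_a(0,r)\le V_a(x,r)\le V_a(0,r).$$

Apply (a) with $s'=V_a(x,r_a(0,s))$, using $\lambda_a(s)\le2s$ and $\lambda_a(s')\ge s'$.

(c) We have $e^{-r^2/2}\le A_a\le e^{r^2|x|^2/2}$. Also $r^mA_a$ increases in $r$, and $V_a\le r^m$. Treating $r\le1$ and $r>1$ separately, we obtain

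$$-m\ln(1+r^2)\le\ln A_a(x,r)\le|x|^2\ln(1+r^2).$$

If $r_a(x,s)<r_0$, then (11) gives $0<-\ell_a\le|x|^2\ln(1+r_0^2)$. Otherwise apply (a) with $s'=V_a(x,r_0)=sA_a(x,r_0)$. Since $d\ln\lambda_a/d\ln s\le2$ for $\tau_as\le1/2$, we get

$$0\le\ell_a\le-4m\ln A_a(x,r_0)\le4m^2\ln(1+r_0^2).$$

The moment bound follows from $\ln(1+r_0^2)\le C_zs^ze^{z|x|^2/2}$, because $z<1$. Continuity follows by dominated convergence.

(d) Since $a_1=1$, integrating first over $y_1$ gives $V_a(x,r)\le Cr^{m-1}$. Insert this in (3). ∎

### 5.1 *Proof of Theorem 1*

The error $H_{w,N}-H$ is invariant under translations, rotations and dilations. We may therefore take $\mu=\mathcal N(0,a^{-2})$ with $a\in\bar{\mathcal A}\setminus\mathcal A$. Then $aX_i$ is standard normal, and

$$\rho_{i,j}=r_a(aX_i,\,p_{i,j}/\tau_a),\qquad H=m/2+\ln c_1-\ln\tau_a .$$

Apply Lemma 2 to $g(x,\lambda)=\ln r_a(ax,(1-e^{-\lambda})/\tau_a)$. By Lemma 4(a) and (b), $\operatorname{Var}H_{j,N}\le C/N$ for all $a$ and $j\le N/4$. Hence $\operatorname{Var}H_{w,N}\le CL^2/N$ for large $N$.

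As in [9], the beta law of $p_{1,j}$ gives the bias exactly:

$$EH_{w,N}-H=B_N(a)+\ln(N-1)-\psi(N),\qquad B_N(a)=\sum_jw_jE\beta_a(p_{1,j}/\tau_a).$$

We must show that $\inf_aB_N(a)=-\Delta(w)+o(1)$.

Put $k=k(w)$ and $s=k/(N\tau_a)$, so that $p_{1,j}/\tau_a=sNp_{1,j}/k$. By Lemma 4(a) and (8), the variables

$$\beta_a(sNp_{1,j}/k)-\beta_a(s),\qquad \beta_{a'}(sG_j/k)-\beta_{a'}(s)\tag{12}$$

are bounded in $L^2$, uniformly in $a$, $a'\in\mathcal A$, $k\le j\le Rk$ and large $N$. For the second variable this holds for every $s>0$. By Lemma 4(d), there is $s_0=s_0(m,R,L)$ such that $B_N(a)>0$ and $b_{w,a'}(s/k)>0$ whenever $s>s_0$.

We claim that

$$B_N(a)-b_{w,a'}(s/k)\longrightarrow0\tag{13}$$

along any sequences $a\in\bar{\mathcal A}\setminus\mathcal A$ and $a'\in\mathcal A$ with $s\le s_0$ and $a_i-a_i'\to0$ for $i<m$.

Since $\sum|w_j|\le L$, it suffices to treat one arbitrary sequence $j\in[k,Rk]$. Pass to a subsequence along which $a\to a^*$, $s\to s^*$, and $G_j/k$ converges in law to a variable $Y\in(0,\infty)$. As $p_{1,j}$ has the law of $G_j/G_N$, the variable $Np_{1,j}/k$ has the same limit.

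If $s^*=0$, both $\beta_a(sNp_{1,j}/k)$ and $\beta_{a'}(sG_j/k)$ tend to zero in probability, by Lemma 4(c). If $s^*>0$, then $\tau_a\to0$, so $a^*\in\mathcal A$ and $a'\to a^*$. Both variables then converge in law to $\beta_{a^*}(s^*Y)$. In either case they are bounded in $L^2$, by (12) and Lemma 4(c). Their expectations have the same limit, which proves (13).

Lemma 4(c) also gives $|b_{w,a'}(s/k)|\le Cs^{1/m}$, so that $0\le\Delta(w)\le C$. Apply (13) with $a'$ obtained from $a$ by setting the last entry to zero. This yields $\inf_aB_N(a)\ge-\Delta(w)-o(1)$.

Conversely, fix $\eta>0$. By the bound on $|b_{w,a'}|$, there is $s_1>0$ such that for every large $N$ we can choose $a'\in\mathcal A$ and $s\in[s_1,s_0]$ with $b_{w,a'}(s/k)\le-\Delta(w)+\eta$. Put $a_i=\max(a_i',\epsilon)$, where $\epsilon$ is chosen so that $\tau_a=k/(Ns)$. This is possible for large $N$, and $\epsilon^{m-1}\le\det a\to0$. By (13), $B_N(a)\le-\Delta(w)+\eta+o(1)$. Since $\eta$ is arbitrary, the theorem follows. ∎

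### 5.2 *Proof of Theorem 2*

**Existence of the zero.** By Lemma 4(c), the integral (5) converges absolutely, is analytic in $z$, and is jointly continuous in $(a,z)$. By Lemma 4(c) and (d), $\min_{a\in\mathcal A}M_a(z)\to+\infty$ as $z\downarrow0$. We show that this minimum is negative near $2/m$.

Take $a=\operatorname{diag}(1,0,\dots,0)$, let $e_1$ be the first basis vector, and put $\tilde\beta(s)=E\ell_a(Z_1e_1,s)$. Since $\ell_a(x,s)=\ell_a(x_1e_1,se^{(|x|^2-x_1^2)/2})$, we have

$$M_a(z)=(1-z)^{-(m-1)/2}\int_0^\infty\tilde\beta(s)s^{-z-1}ds.\tag{14}$$

Let $x$ be real with $|x|\ge2$. The function $t^{-2}\ln\cosh t$ decreases on $(0,\infty)$, and $\ln\cosh(x^2)\ge x^2/2$. Hence $\cosh(xy)\ge e^{y^2/2}$ for $|y|\le|x|$, and so $A_a(xe_1,r)\ge1$ for $r\le|x|$. The balls $v(|x|e_1,|x|)$ increase with $|x|$, so $V_a(xe_1,|x|)\ge V_a(2e_1,2)$. By (11), it follows that

$$\ell_a(xe_1,s)\le0\qquad\text{for }|x|\ge2,\ \ s\le V_a(2e_1,2).$$

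For bounded $x$ we have, uniformly as $r\to0$ and $s\to0$,

$$A_a(xe_1,r)=1+\frac{r^2(x^2-1)}{2(m+2)}+O(r^4),\qquad r_a(xe_1,s)^2\sim s^{2/m}e^{x^2/m}.$$

Consequently, for every $K\ge2$,

$$\limsup_{s\to0}\frac{\tilde\beta(s)}{s^{2/m}}\le-\frac1{2(m+2)\sqrt{2\pi}}\int_{-K}^K(x^2-1)e^{-(1-2/m)x^2/2}\,dx .$$

The last integral is positive for large $K$. Thus (14) tends to $-\infty$ as $z\uparrow2/m$. Since $\mathcal A$ is compact, $\theta=\theta_m$ exists, and

$$M_a(z)>0\qquad\text{for all }a\in\mathcal A,\ 0<z<\theta.\tag{15}$$

**Lower bound.** Fix $a\in\mathcal A$ with $M_a(\theta)=0$, a number $x_1\in(\theta,2/m)$ and an integer $n\ge2$. Constants in this part may depend on $m,L,a,x_1,n$, but not on $R$ or $w$. The classes $\mathcal W(R,L)$ increase with $R$, so we may assume that $\sigma^2:=2n^{-2}\ln R\ge1$.

Let $w\in\mathcal W(R,L)$ and $k=k(w)$. We may also assume that $\Delta=\Delta(w)\le1/2$. Put $b(u)=b_{w,a}(e^u/k)$, so that $b\ge-\Delta$.

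Let $d\in\{1,\dots,m-1\}$ be the rank of $a$. Integrating out the last $m-d$ coordinates shows that $V_a(x,r)/r^{m-d}$ has a finite positive limit as $r\to\infty$. By Lemma 4(a) and bounded convergence,

$$\beta_a(e^{3m}s)-\beta_a(s)\longrightarrow\frac{3md}{m-d}>3\qquad(s\to\infty),$$

and this difference is bounded in $s$. For $j\ge k$, the probability $P(G_j/k<\epsilon)\le P(G_j/j<\epsilon)$ tends to zero with $\epsilon$, uniformly in $j$. Hence $b(u+3m)-b(u)\ge2$ for all $u$ beyond a constant. It follows that $b(u)\ge1$ for $u\ge u_0$, where $u_0$ does not depend on $R$ or $w$.

Now let $\tilde b(u)=Eb(u+\sigma Z_1)$. Then $\tilde b\ge-\Delta$ everywhere and $\tilde b\ge1/4$ on $[u_0,\infty)$. By Fubini's theorem, for $0<\operatorname{Re}z<2/m$,

$$\int_{\mathbb R}\tilde b(u)e^{-zu}du=M_a(z)h(z),\qquad h(z)=e^{\sigma^2z^2/2}\sum_jw_jE(G_j/k)^z .\tag{16}$$

At $z=\theta$ this integral vanishes. The negative and positive parts of $\tilde b$ therefore satisfy

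$$J:=\int\tilde b_-(u)e^{-\theta u}du=\int\tilde b_+(u)e^{-\theta u}du\ge\frac{e^{-\theta u_0}}{4\theta},\tag{17}$$

and $|M_ah|\le2J$ on the line $\operatorname{Re}z=\theta$. We use this to bound $\tilde b(u)$ for very negative $u$.

The function $h$ is analytic for $\operatorname{Re}z>-1$, and

$$|h(x+iy)|\le CR^{\,x+(x^2-y^2)/n^2},\qquad0\le x\le n.\tag{18}$$

In particular, since $\sigma\ge1$,

$$|h(x+iy)|\le Ce^{-y^2/4},\qquad0\le x\le1,\ |y|\ge2n.\tag{19}$$

Let $z_l$ be the finitely many zeros of $M_a$, repeated according to multiplicity, on the segment $\{\theta+iy:|y|\le2n\}$. Put $q(z)=\prod_l\{(z-z_l)/(z+1)\}$. Then $q$ is bounded for $\operatorname{Re}z\ge0$, $|q|\le C|M_a|$ on the segment, and $|q|\ge c$ on the line $\operatorname{Re}z=x_1$.

By (17) and (19), $|qh|\le CJ$ on $\operatorname{Re}z=\theta$. By (17) and (18), $|qh|\le CJR^{n+1}$ on $\operatorname{Re}z=n$. Hadamard's three lines theorem gives

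$$|h(x_1+iy)|\le CJR^{\gamma(x_1-\theta)},\qquad\gamma=\frac{n+1}{n-\theta}.$$

Apply Fourier inversion to (16) on the line $\operatorname{Re}z=x_1$, where $M_a$ is bounded. Using the last estimate for $|y|\le2n$ and (19) elsewhere, we obtain

$$|\tilde b(u)|\le CJR^{\gamma(x_1-\theta)}e^{x_1u}.$$

Use this in the first integral of (17) for $u<-\gamma\ln R-K$, and use $\tilde b_-\le\Delta$ for the remaining $u$. The result is

$$J\le CJe^{-(x_1-\theta)K}+\theta^{-1}e^{\theta K}R^{\gamma\theta}\Delta .$$

Choose the constant $K$ so that the first term is at most $J/2$. By (17), $\Delta\ge cR^{-\gamma\theta}$. Since $\gamma\to1$ as $n\to\infty$, the lower bound in (6) follows.

**Upper bound.** Fix $z\in(0,\theta)$ and put $F_a(u)=E\beta_a(e^uG_1)$ for $a\in\mathcal A$. By Lemma 4(c), $F_a(u)$ is jointly continuous and $|F_a(u)|\le C_xe^{xu}$ for every $x\in(0,2/m)$. By Lemma 4(d), there is $u_1\ge0$ such that

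$$E\beta_a(e^uG_j)\ge1\qquad\text{for all }a\in\mathcal A,\ j\ge1,\ u\ge u_1.\tag{20}$$

Hence, for a sufficiently small $z_0\in(0,z)$ and all $a\in\mathcal A$ and $u\le u_1$,

$$\int_u^\infty F_a(y)e^{-z_0y}dy\ge\frac{e^{-z_0u_1}}{z_0}-C\int_{-\infty}^{u_1}e^{(1/m-z_0)y}dy>0.\tag{21}$$

For $\eta>0$ and $y\ge0$ define

$$\omega(y)=\exp\Big\{-\int_0^y\min(z,z_0+\eta t)\,dt\Big\}.$$

We claim that, if $\eta$ is small enough, then

$$\int_u^\infty F_a(y)\,\omega(y-u)\,dy\ge0\qquad\text{for all }a\in\mathcal A,\ u\in\mathbb R.\tag{22}$$

Otherwise the integral is negative along a sequence with $\eta\to0$, $a\to a^*$ and $u\to u^*\in[-\infty,u_1]$. If $u^*$ is finite, dominated convergence shows that the integral tends to $\int_{u^*}^\infty F_{a^*}(y)e^{-z_0(y-u^*)}dy$. This is positive by (21), a contradiction.

If $u^*=-\infty$, we may assume that $\min(z,z_0-\eta u)\to x\in[z_0,z]$. The ratio $\omega(y-u)/\omega(-u)$ then tends to $e^{-xy}$ and is at most $e^{-z_0y}+e^{-zy}$. Thus the integral divided by $\omega(-u)$ tends to

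$$\int_{\mathbb R}F_{a^*}(y)e^{-xy}dy=\Gamma(1+x)M_{a^*}(x),$$

which is positive by (15). This contradiction proves (22).

Fix such an $\eta$, and let $Y\ge0$ have density proportional to $\omega$. Given $Y$, let $\nu$ be geometric on $\{1,2,\dots\}$ with success probability $e^{-Y}$, and put $\pi_j=P(\nu=j)$. A geometric sum of independent exponential variables is exponential, so $G_\nu$ has the law of $e^YG_1$. Thus (22) says that

$$\sum_{j\ge1}\pi_jE\beta_a(e^uG_j)\ge0\qquad\text{for all }a\in\mathcal A,\ u\in\mathbb R.\tag{23}$$

Since $\omega(y)\le Ce^{-zy}$, the series converges absolutely by Lemma 4(c), and

$$P(\nu>R)\le C\int_{\mathbb R}\exp(-\lfloor R\rfloor e^{-y})e^{-zy}dy\le CR^{-z}.$$

Let $w_j=\pi_j/P(\nu\le R)$ for $j\le R$, and $w_j=0$ otherwise. Then $w\in\mathcal W(R,1)$. For $u\ge u_1$, (20) gives $b_{w,a}(e^u)>0$. For $u<u_1$ and $0<\epsilon<z$, (23) and Lemma 4(c) give

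$$b_{w,a}(e^u)\ge-C\sum_{j>R}\pi_jj^{\epsilon}\ge-CR^{-z+\epsilon}.$$

Taking $z$ close to $\theta$ and $\epsilon$ small completes the proof. ∎

### 5.3 *Proof of Theorem 3*

Theorem 2 gives $\delta_1>0$. The variable $G_k$ has the law of the product of $G_{k+1}$ and an independent Beta$(k,1)$ variable. Conditioning on the latter gives $\delta_k\le\delta_{k+1}$. By Lemma 4(c) and (d), $\beta_a(s)$ is bounded below uniformly in $a\in\mathcal A$ and $s$, so $\delta_\infty<\infty$.

**The bound for $\delta_1$.** All constants in this part are absolute. Take $a=\operatorname{diag}(1,\dots,1,0)$ and $s=(2/e)^{m/2}G_1$, with $G_1$ independent of $Z$. Put $d=m-1$ and $Y=|aZ|^2/d-1$, so that $EY=0$ and $EY^2=2/d$. Consider the event

$$\Omega=\{|Y|\le m^{-2/5},\ \ Z_m^2+|\ln G_1|\le m^{1/5}\}.$$

Its complement has probability $O(\exp(-cm^{1/5}))$. On $\Omega$,

$$r_0^2=2G_1^{2/m}e^{|Z|^2/m-1}=2+2Y+O(m^{-4/5}).$$

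Write $aU=\sqrt S\,\Theta$, where $\Theta$ is uniform on the unit sphere of $\mathbb R^d$ and independent of $S\in[0,1]$. Here $E(1-S)=3/(m+2)$. For bounded $q=y^2/(2d)$,

$$Ee^{y\Theta_1}=\sum_{n\ge0}\frac{q^n}{n!}\prod_{l=0}^{n-1}\Big(1+\frac{2l}d\Big)^{-1}=e^q\Big(1-\frac{q^2}d+O(d^{-2})\Big).$$

Apply this in (10) with $q=r^2S(1+Y)/2$ and average over $S$. On $\Omega$ we obtain, uniformly for $r\le2$,

$$\ln A_a(Z,r)=\frac{r^2Y}2-\frac{r^4}{4m}+O(m^{-7/5}).$$

For large $m$, the solution $r=r_a(Z,s)$ of $r^mA_a(Z,r)=r_0^m$ is therefore less than $2$, and $r^2=r_0^2+O(m^{-7/5})$. By (11),

$$-\ell_a(Z,s)=Y+Y^2-\frac1m+O(m^{-6/5})\qquad\text{on }\Omega .$$

By the first bound in Lemma 4(c), $E\ell_a(Z,s)^2$ grows at most polynomially in $m$. The contribution of the complement of $\Omega$ is thus negligible, by the Cauchy–Schwarz inequality. Hence

$$\delta_1\ge-E\ell_a(Z,s)=1/m+O(m^{-6/5}).$$

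**The limit of $m\theta_m$.** Fix $\zeta_0\in(0,1)$. Let $m\ge4$, $a\in\mathcal A$ and $z=2\zeta/m$ with $0<\zeta\le\zeta_0$. Since $\theta_m<2/m$, it suffices to show that $M_a(z)>0$ for all such $a$ and $\zeta$ when $m$ is large. By (11),

$$\ell_a(x,s)=m\int_0^\infty\big(1\{V_a(x,r)<s\}-1\{r^me^{-|x|^2/2}<s\}\big)\frac{dr}r .$$

The integrand has constant sign in $r$, so Lemma 4(c) justifies integrating first over $s$ in (5). Let $X$ have the normal law $Q$ with independent centred coordinates of variance $1/(1-z)\le2$. We obtain

$$M_a(z)=\frac mz(1-z)^{-m/2}\int_0^\infty E\{A_a(X,r)^{-z}-1\}\,r^{-2\zeta-1}dr .$$

Put $u=r^2/m$ and $g(u)=-E\ln A_a(X,r)$. As $A^{-z}-1\ge-z\ln A$, it is enough to prove that $\int_0^\infty g(u)u^{-\zeta-1}du>0$.

First, $EA_a(X,r)\le e^{zr^2}$, so Jensen's inequality gives $g(u)\ge-2u$.

Next, let $\mu_r$ be the law of $Z+raU$. Its density relative to $\mu_0$ is $A_a(\cdot,r)$. In terms of Kullback–Leibler divergences,

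$$g(u)=D(Q\|\mu_r)-D(Q\|\mu_0),\qquad D(Q\|\mu_0)=\frac m2\Big\{\frac z{1-z}+\ln(1-z)\Big\}\le\frac4m .$$

In particular, $g(u)\ge-4/m$.

Finally, the density of $U_1$ is at most $\sqrt m$. For $u\ge576$ we therefore have $\mu_r(|x_1|\le3)\le6/\sqrt u\le1/4$, whereas $Q(|x_1|\le3)\ge3/4$. Pinsker's inequality gives $D(Q\|\mu_r)\ge1/2$ for such $u$.

Together these bounds give $g(u)\ge\tfrac12\,1\{u\ge576\}-\min(2u,4/m)$. Hence

$$\zeta\int_0^\infty g(u)u^{-\zeta-1}du\ge\frac1{1152}-\frac{2\,(2/m)^{1-\zeta_0}}{1-\zeta_0},$$

which is positive for large $m$. This completes the proof. ∎

## References

[1] Goria, M.N., Leonenko, N.N., Mergel, V.V. and Novi Inverardi, P.L., 2005, A new class of random vector entropy estimators and its applications in testing statistical hypotheses. *Journal of Nonparametric Statistics*, **17**, 277–297.

[2] Kozachenko, L.F. and Leonenko, N.N., 1987, Sample estimate of the entropy of a random vector. *Problems of Information Transmission*, **23**, 95–101.

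[3] Vasicek, O., 1976, A test for normality based on sample entropy. *Journal of the Royal Statistical Society, Series B*, **38**, 54–59.

[4] Biau, G. and Devroye, L., 2015, *Lectures on the Nearest Neighbor Method* (Cham: Springer).

[5] Devroye, L. and Györfi, L., 2021, On the consistency of the Kozachenko–Leonenko entropy estimate. arXiv:2102.12952.

[6] Cadirci, M.S., Evans, D., Leonenko, N. and Makogin, V., 2022, Entropy-based test for generalised Gaussian distributions. *Computational Statistics & Data Analysis*, **173**, 107502.

[7] Mnatsakanov, R.M., Misra, N., Li, S. and Harner, E.J., 2008, $k_n$-nearest neighbor estimators of entropy. *Mathematical Methods of Statistics*, **17**, 261–277.

[8] Delattre, S. and Fournier, N., 2017, On the Kozachenko–Leonenko entropy estimator. *Journal of Statistical Planning and Inference*, **185**, 69–93.

[9] Berrett, T.B., Samworth, R.J. and Yuan, M., 2019, Efficient multivariate entropy estimation via $k$-nearest neighbour distances. *The Annals of Statistics*, **47**, 288–318.

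[10] Berrett, T.B. and Samworth, R.J., 2019, Nonparametric independence testing via mutual information. *Biometrika*, **106**, 547–566.

[11] Cadirci, M.S. and Singull, M., 2026, A new estimator of Kullback–Leibler divergence via Shannon entropy. arXiv:2603.06759.

[12] Gao, S., Ver Steeg, G. and Galstyan, A., 2014, Efficient estimation of mutual information for strongly dependent variables. arXiv:1411.2003.

[13] Lombardi, D. and Pant, S., 2015, A non-parametric $k$-nearest neighbour entropy estimator. arXiv:1506.06501.

[14] Lovász, L. and Simonovits, M., 1993, Random walks in a convex body and an improved volume algorithm. *Random Structures and Algorithms*, **4**, 359–412.

[15] Guédon, O., 1999, Kahane–Khinchine type inequalities for negative exponent. *Mathematika*, **46**, 165–173.
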